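\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cov}{\mathrm{cov}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Asymptotic normality of two-unit difference-in-differences\\
-- A short proof from one covariance inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inference with the Temporal Difference-in-Differences (T-DiD) estimator of Koumou and Tsyawo rests on a central limit theorem for near-epoch dependent arrays whose standard proof is long. This paper proves the asymptotic normality of the estimator directly, in under two pages, from Davydov's covariance inequality and Taylor's formula. The proof uses no martingales, maximal inequalities, truncation, or gaps between blocks, and it dispenses with one of the original assumptions. The theorem is false as printed, for two separate reasons, and a counterexample is given for each. It is proved here with two repairs: a mixing exponent that cannot be lowered, and a bias condition that is necessary and sufficient.
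\end{abstract}

\section{Introduction}

With one treated unit and one control unit, the precision of a difference-in-differences estimate must come from averaging over time. Koumou and Tsyawo (2024; hereafter KT) develop this idea into the Temporal Difference-in-Differences (T-DiD) estimator. Their main result, Theorem~2, asserts that the T-DiD is asymptotically normal under near-epoch dependence (NED), uniformly over a class of weighting schemes. Their proof checks the hypotheses of Davidson (2021, Theorem~25.12), a form of the central limit theorem of de Jong (1997). The probabilistic work therefore lies in that theorem, which draws on mixingale theory and a martingale central limit theorem. This paper replaces the whole chain with a short direct argument.

The argument sorts pairs of periods into distant and nearby ones. Davydov's inequality shows that distant pairs contribute little to a sum of covariances, and this observation is used twice. First, each observation is replaced by its conditional expectation given a finite window. Nearby pairs are harmless here because the approximation errors are small. Second, the sample is cut into adjacent blocks. A telescoping identity bounds the error of treating the blocks as independent by a sum of covariances over pairs of periods. Nearby pairs are harmless here because few of them straddle a cut. Taylor's formula then finishes the proof. Finite-window approximation goes back to Ibragimov (1962), and the plan of factorising a characteristic function over adjacent blocks is due to Newman (1980). The contribution lies in the two estimates that make these ideas work at the moment and dependence exponents of de Jong (1997).

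The literal statement in KT cannot be proved, because it is false in two respects. First, it requires mixing of size $-r/(r-1)$ when $r$ moments are bounded. The correct size is $-r/(r-2)$, and no smaller exponent suffices (Proposition~\ref{prop:mixing}). Second, its identification conditions restrict only equally weighted averages of signed biases, which does not control every weighted average (Proposition~\ref{prop:bias}). With the mixing size corrected, this paper proves normality of the centred estimator over the entire class of weights and determines exactly when the bias can be ignored. The printed identification conditions suffice for weights of bounded variation, including the uniform and linearly decreasing schemes of KT. With absolute values inside the sums, they suffice for the entire class. Assumption~7 of KT is not needed.

In what follows, Section~\ref{sec:setting} presents the setting and the identification result, Section~\ref{sec:est} recalls the estimator, and Section~\ref{sec:asym} states the normality result. Section~\ref{sec:con} concludes. The supplementary material gives the proofs, the counterexamples, and a comparison with earlier arguments.

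\paragraph{Notation:} Write $[T]:=\{1,\ldots,T\}$, $[-\T]:=\{-\T,\ldots,-1\}$, and $a\wedge b:=\min\{a,b\}$. The $L_p$-norm is $\|\cdot\|_p$, the variance is $\V[\cdot]$, and $\cov[\xi,\zeta]:=\E[\xi\zeta]-\E[\xi]\E[\zeta]$ for real or complex variables. The relation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A statistic converges to $\N(0,1)$ \emph{uniformly} in a class of weights if the supremum, over that class, of the Kolmogorov distance between its distribution function and the standard normal one, $\Phi$, tends to zero.

\section{The Two-unit Setting}\label{sec:setting}

A treated unit ($D=1$) and a control unit ($D=0$) are observed in periods $\tau\in[-\T]$ before treatment and $t\in[T]$ after it. Let $n:=\T+T$. The potential outcomes are $Y_t(1)$ and $Y_t(0)$, and the observed outcome $Y_{d,t}$ of unit $d$ is its potential outcome $Y_t(d)$. Assumptions carry the same numbers as in KT.

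\subsection{Parameter of interest}

Let $ATT(t):=\E[Y_t(1)-Y_t(0)\mid D=1]$. Given non-random probability weights $w_T$ on $[T]$, the target is
\[
ATT_{\omega,T}:=\sum_{t=1}^T w_T(t)ATT(t).
\]
Probability weights $\psi_\T$ on $[\T]$ are applied to the pre-treatment periods. For a constant $K\geq1$, define two classes of probability weights,
\[
\W_K:=\Big\{w:\ \max_{t\in[T]}w_T(t)\leq \frac KT\Big\},\qquad
\B_K:=\Big\{w:\ \sum_{t=1}^T|w_T(t)-w_T(t+1)|\leq \frac KT\Big\},
\]
where $w_T(T+1):=0$. The notation $(w,\psi)\in\W_K^2$ or $\B_K^2$ imposes the same condition on $\psi$, with $\T$ in place of $T$.

The class $\W_K$ is that of KT with its implicit constant made explicit.\footnote{The proofs in KT also use one constant for the whole class. Without it, the class would contain at every $n$ a scheme with all its mass on one period, and uniform normality would fail even for independent data.} Its subclass $\B_K$ consists of weights of bounded variation. Every monotone or unimodal scheme in $\W_K$ lies in $\B_{2K}$.

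\subsection{Asymptotic identification}

Let $g_t:=\E[Y_t(0)\mid D=1]-\E[Y_t(0)\mid D=0]$ denote the expected gap between the units in the absence of treatment. The first two conditions bound the average trend and anticipation biases over horizons $\T,T\geq1$. The third balances the sample.

\begin{assumption}[Asymptotic Parallel Trends]\label{ass:pt}
For some $\gamma>0$,
\[
\frac1{\T T}\sum_{\tau\in[-\T]}\sum_{t\in[T]}(g_t-g_\tau)=\mathcal O\big((\T\wedge T)^{-(1/2+\gamma)}\big).
\]
\end{assumption}

\begin{assumption}[Asymptotically Limited Anticipation]\label{ass:na}
For some $\delta>0$,
\[
\frac1\T\sum_{\tau\in[-\T]}ATT(\tau)=\mathcal O\big(\T^{-(1/2+\delta)}\big).
\]
\end{assumption}

\begin{assumption}\label{ass:ratio}
There is an $\epsilon>0$ such that $\T\wedge T\geq\epsilon n$ for all $n$.
\end{assumption}

\noindent Assumptions~\ref{ass:pt} and~\ref{ass:na} are said to hold \emph{in absolute form} if they hold with each summand replaced by its absolute value. Standard parallel trends and no anticipation are a special case.

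Put $X_t:=Y_{1,t}-Y_{0,t}$ and $R_{\tau,t}:=g_t-g_\tau-ATT(\tau)$. Since $\E[X_t]=g_t+ATT(t)$ in every period,
\begin{equation}\label{eq:pair}
\E[X_t-X_\tau]=ATT(t)+R_{\tau,t}.
\end{equation}
The weighted bias and the mean absolute bias are
\[
R_n^{w,\psi}:=\sum_{\tau\in[-\T]}\sum_{t\in[T]}\psi_\T(-\tau)w_T(t)R_{\tau,t},\qquad
\bar R_n:=\frac1{\T T}\sum_{\tau\in[-\T]}\sum_{t\in[T]}|R_{\tau,t}|.
\]
The next result corrects Theorem~1 of KT.

\begin{theorem}[Asymptotic Identification]\label{thm:id}
Let Assumption~\ref{ass:ratio} hold.

\noindent(a) Under Assumptions~\ref{ass:pt} and~\ref{ass:na}, $\sup_{\B_K^2}|R_n^{w,\psi}|=o(n^{-1/2})$.

\noindent(b) If they hold in absolute form, $\sup_{\W_K^2}|R_n^{w,\psi}|=\mathcal O(n^{-(1/2+\gamma\wedge\delta)})$.

\noindent(c) For every $K>1$, $\sup_{\W_K^2}|R_n^{w,\psi}|\asymp\bar R_n$.
\end{theorem}

\noindent Part (c) shows that any statement uniform in $\W_K^2$ must restrict absolute biases.

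\section{Estimation}\label{sec:est}

Set $\omega_n(t):=w_T(t)$ for $t\in[T]$, $\omega_n(t):=-\psi_\T(-t)$ for $t\in[-\T]$, and $\omega_n(t):=0$ otherwise. The T-DiD and its variance are
\[
\widehat{ATT}_{\omega,T}:=\sum_t\omega_n(t)X_t,\qquad s_{\omega,n}^2:=\V\big[\widehat{ATT}_{\omega,T}\big].
\]
Averaging \eqref{eq:pair} gives
\begin{equation}\label{eq:decomp}
\widehat{ATT}_{\omega,T}-ATT_{\omega,T}-R_n^{w,\psi}=\sum_t\omega_n(t)(X_t-\E[X_t]).
\end{equation}

\section{Asymptotic Theory}\label{sec:asym}

Temporal dependence is measured against an underlying array $\{V_{nt}\}$, which need not be stationary.

\begin{definition}[Mixing and Near-Epoch Dependence]
Let $\F_{n,a}^b:=\sigma(V_{nt}:a\leq t\leq b)$. For $m\geq1$, the mixing and NED coefficients are
\begin{align*}
\alpha_m&:=\sup_{n,t}\ \sup\big\{|P(G\cap H)-P(G)P(H)|:\ G\in\F_{n,-\infty}^t,\ H\in\F_{n,t+m}^\infty\big\},\\
\nu_m&:=\sup_{n,t}\big\|X_t-\E[X_t\mid\F_{n,t-m}^{t+m}]\big\|_2 .
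\end{align*}
A sequence is of size $-a$ if it is $\mathcal O(m^{-a'})$ for some $a'>a$.
\end{definition}

Fix $r>2$ and $K\geq1$.

\begin{assumption}\label{ass:mom}
There is a $C<\infty$ such that $\|X_t-\E[X_t]\|_r\leq C$ for all $n$ and $t$.
\end{assumption}

\begin{assumption}\label{ass:var}
$\sqrt n\,s_{\omega,n}\geq\epsilon$ for all $n$ and all $(w,\psi)\in\W_K^2$.
\end{assumption}

\begin{assumption}\label{ass:dep}
(a) $\nu_m$ is of size $-1/2$. (b) $\alpha_m$ is of size $-r/(r-2)$.
\end{assumption}

\noindent Assumptions~\ref{ass:mom} and~\ref{ass:var} are those of KT. They state Assumption~\ref{ass:dep}(a) for $X_{nt}:=\omega_n(t)(X_t-\E[X_t])/s_{\omega,n}$, with NED constants $d_{nt}\lesssim\|X_{nt}\|_2$. Taking uniform weights, cancelling $|\omega_n(t)|/s_{\omega,n}$, and using Assumption~\ref{ass:mom} gives the form above. Assumption~\ref{ass:dep}(b) contains the corrected exponent. Alternatively, the printed exponent $r/(r-1)=2r/(2r-2)$ can be kept if Assumption~\ref{ass:mom} is imposed with $2r$ in place of $r$.

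\begin{theorem}[Asymptotic Normality]\label{thm:an}
Let Assumptions~\ref{ass:ratio} to~\ref{ass:dep} hold.

\noindent(a) $s_{\omega,n}^{-1}\big(\widehat{ATT}_{\omega,T}-ATT_{\omega,T}-R_n^{w,\psi}\big)\xrightarrow{d}\N(0,1)$ uniformly in $\W_K^2$.

\noindent(b) The convergence
\begin{equation}\label{eq:main}
s_{\omega,n}^{-1}\big(\widehat{ATT}_{\omega,T}-ATT_{\omega,T}\big)\xrightarrow{d}\N(0,1)
\end{equation}
holds uniformly in a subclass of $\W_K^2$ if and only if $R_n^{w,\psi}=o(n^{-1/2})$ uniformly in that subclass.

\noindent(c) In particular, \eqref{eq:main} holds uniformly in $\B_K^2$ under Assumptions~\ref{ass:pt} and~\ref{ass:na}, and uniformly in $\W_K^2$ if they hold in absolute form. For $K>1$, it holds uniformly in $\W_K^2$ if and only if $\bar R_n=o(n^{-1/2})$.
\end{theorem}

\begin{remark}\label{rem:seven}
Cut the sample into blocks of length $b_n=\lfloor n^{1-\alpha}\rfloor$, $\alpha\in(0,1]$, and let $M_{nj}$ be the largest value of $\max\{\|X_{nt}\|_2,s_{\omega,n}\}$ in block $j$. Assumption~7 of KT requires $\max_jM_{nj}=o(b_n^{-1/2})$ and $\sum_jM_{nj}^2=\mathcal O(b_n^{-1})$. Under Assumptions~\ref{ass:ratio} and~\ref{ass:mom}, both requirements hold whenever $s_{\omega,n}\asymp n^{-1/2}$, because then $M_{nj}\lesssim n^{-1/2}$. The proof of Theorem~\ref{thm:an} establishes this order for $s_{\omega,n}$, so Assumption~7 follows from the others.
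\end{remark}

\section{Conclusion}\label{sec:con}

The asymptotic normality of the T-DiD follows from one bound on covariances between distant periods, applied at two stages, and a Taylor expansion. The bounds do not depend on the weighting scheme, so uniformity takes no further work. The printed theorem needs the mixing size $-r/(r-2)$. With that size, the original identification conditions are adequate for uniform and monotone weights, whereas the full class of weights requires control of absolute biases.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Arab, I. and P. E. Oliveira (2017). Asymptotic results for certain weak dependent random variables. arXiv:1702.01092.

Davidson, J. (2021). \emph{Stochastic Limit Theory}, 2nd ed. Oxford University Press.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.

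Davydov, Yu. A. (1973). Mixing conditions for Markov chains. \emph{Theory of Probability and Its Applications} 18, 312--328.

de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous random variables. \emph{Econometric Theory} 13, 353--367.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and Its Applications} 7, 349--382.

Jenish, N. and I. R. Prucha (2012). On spatial processes and asymptotic inference under near-epoch dependence. \emph{Journal of Econometrics} 170, 178--190.

Koumou, G. B. and E. S. Tsyawo (2024). Difference-in-differences with as few as two cross-sectional units -- A new perspective to the democracy--growth debate. arXiv:2408.13047. Numbering follows the version of April 2026.

Lu, C., X.-J. Wang and Z.-S. Zhang (2026). Berry--Esseen bounds for $L_p(d)$-near-epoch dependent random variables and their applications. arXiv:2612.37251.

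McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Annals of Probability} 3, 829--839.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \emph{ESAIM: Probability and Statistics} 17, 120--134.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Communications in Mathematical Physics} 74, 119--128.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM: Probability and Statistics} 1, 35--61.
\par\endgroup

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\large\bf Supplementary Material}\end{center}

Section~\ref{app:proofs} proves the two theorems, and Section~\ref{app:lemmata} proves the central limit theorem behind Theorem~\ref{thm:an}. The counterexamples in Section~\ref{app:props} and the discussion in Section~\ref{app:disc} are not used in those proofs.

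\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

\paragraph{Part (a):} Let $\beta:=1/2+\min\{\gamma,\delta,1/2\}\in(1/2,1]$. For $j\leq T$ and $k\leq\T$, Assumptions~\ref{ass:pt} and~\ref{ass:na} give
\[
Q_{jk}:=\sum_{\tau\in[-k]}\sum_{t\in[j]}R_{\tau,t},\qquad |Q_{jk}|\lesssim jk(j\wedge k)^{-\beta}\leq n^{2-\beta}.
\]
Summation by parts and Assumption~\ref{ass:ratio} then yield, on $\B_K^2$,
\[
|R_n^{w,\psi}|=\Big|\sum_{j,k}\big(w_T(j)-w_T(j+1)\big)\big(\psi_\T(k)-\psi_\T(k+1)\big)Q_{jk}\Big|
\lesssim\frac{K^2n^{2-\beta}}{\T T}\lesssim n^{-\beta}.
\]

\paragraph{Part (b):} On $\W_K^2$, $|R_n^{w,\psi}|\leq K^2\bar R_n$. The absolute forms and Assumption~\ref{ass:ratio} give $\bar R_n\lesssim n^{-(1/2+\gamma\wedge\delta)}$.

\paragraph{Part (c):} Call the supremum $\rho$, so that $\rho\leq K^2\bar R_n$. Write $R_{\tau,t}=g_t-h_\tau$ with $h_\tau:=g_\tau+ATT(\tau)$, and let bars denote simple averages over $[T]$ or $[-\T]$. Uniform weights show that $|\bar g-\bar h|\leq\rho$. Put $\theta:=\min\{1,K-1\}/2$ and $\sigma_t:=\operatorname{sign}(g_t-\bar g)$. The weights $w_T(t)=(1+\theta(\sigma_t-\bar\sigma))/T$ lie in $\W_K$. With $\psi$ uniform, they give
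\[
\frac\theta T\sum_{t\in[T]}|g_t-\bar g|=R_n^{w,\psi}-(\bar g-\bar h)\leq2\rho .
\]
The same bound holds for $h$. The triangle inequality gives $\bar R_n\leq(1+4/\theta)\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:an}}

\paragraph{Part (a):} By Assumption~\ref{ass:dep}, $\nu_m^2+\alpha_m^{1-2/r}\lesssim m^{-1-\kappa}$ for some $\kappa\in(0,1]$. In the $n$ sample periods put
\[
Z_t:=\sqrt n\,\omega_n(t)(X_t-\E[X_t]),\qquad c_t:=n^{-1/2},
\]
and set both to zero elsewhere. As $|\omega_n(t)|\leq K/(\epsilon n)$, Lemma~\ref{lem:clt} applies to $S:=\sum_tZ_t$ with a constant $A$ that depends on neither $n$ nor the weights. Since $\V[S]=ns_{\omega,n}^2$, that lemma and Assumption~\ref{ass:var} give $\epsilon\leq\sqrt n\,s_{\omega,n}\lesssim1$.

Choose any pair of weights in $\W_K^2$ for each $n$. Evaluating \eqref{eq:clt} at $u/(\sqrt n\,s_{\omega,n})$ gives, for every $m$,
\[
\limsup_{n\to\infty}\Big|\E\big[e^{iuS/(\sqrt n s_{\omega,n})}\big]-e^{-u^2/2}\Big|\lesssim(1+|u/\epsilon|^3)\,m^{-\kappa/2}.
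\]
The left side is therefore zero. By L\'evy's continuity theorem, $S/(\sqrt n\,s_{\omega,n})\xrightarrow{d}\N(0,1)$, and the Kolmogorov distance tends to zero because $\Phi$ is continuous. The sequence of weights was arbitrary, so the convergence is uniform. By \eqref{eq:decomp}, this is the claim.

\paragraph{Parts (b) and (c):} By part (a), the Kolmogorov distance in \eqref{eq:main} equals
\[
\sup_x\big|\Phi(x-R_n^{w,\psi}/s_{\omega,n})-\Phi(x)\big|+o(1)
\]
uniformly in $\W_K^2$. It tends to zero uniformly in a subclass exactly when $R_n^{w,\psi}/s_{\omega,n}$ does. Since $s_{\omega,n}\asymp n^{-1/2}$, part (b) follows. Theorem~\ref{thm:id} then gives part (c). \qed

\section{Supporting Lemmata}\label{app:lemmata}

The index $n$ is suppressed in this section. Fix $r>2$, $\kappa\in(0,1]$, and $A\geq1$; implied constants depend only on these. Suppose that $\alpha_m^{1-2/r}\leq Am^{-1-\kappa}$ for all $m\geq1$. Let $c_t\geq0$, $t\in\mathbb Z$, be numbers, finitely many of them non-zero, with $\sum_tc_t^2\leq1$. By the Cauchy--Schwarz inequality,
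\begin{equation}\label{eq:lag}
\sum_sc_sc_{s+h}\leq1\quad\text{for every lag }h.
\end{equation}

The only fact about mixing that is used is the inequality of Davydov (1968) -- see Hall and Heyde (1980, Corollary~A.2). If $\xi$ is $\F_{-\infty}^t$-measurable and $\zeta$ is $\F_{t+h}^\infty$-measurable, $h\geq1$, then
\begin{equation}\label{eq:dav}
|\cov[\xi,\zeta]|\leq32\,\alpha_h^{1-2/r}\|\xi\|_r\|\zeta\|_r .
\end{equation}
The constant is $8$ for real variables, and separating real and imaginary parts gives $32$ for complex ones.

\begin{lemma}[Distant Pairs]\label{lem:far}
Let $m\geq1$. For each $t$, let $\xi_t$ be $\F_{-\infty}^{t+m}$-measurable and $\zeta_t$ be $\F_{t-m}^\infty$-measurable, with $\|\xi_t\|_r,\|\zeta_t\|_r\leq Lc_t$. Then
\[
\sum_{t-s>3m}|\cov[\xi_s,\zeta_t]|\lesssim L^2m^{-\kappa}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dav} and \eqref{eq:lag}, the sum is at most $32L^2\sum_{h>3m}\alpha_{h-2m}^{1-2/r}\lesssim L^2\sum_{j>m}j^{-1-\kappa}$.
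\end{proof}

\begin{lemma}[Central Limit Theorem]\label{lem:clt}
Let $Z_t$ be real variables with mean zero, and put $Z_t^{(m)}:=\E[Z_t\mid\F_{t-m}^{t+m}]$. Suppose that, for all $t$ and $m\geq1$,
\[
\|Z_t\|_r\leq Ac_t,\qquad\|Z_t-Z_t^{(m)}\|_2\leq Ac_t\,m^{-(1+\kappa)/2}.
\]
Let $S:=\sum_tZ_t$ and $p:=r\wedge3$. Then $\V[S]\lesssim1$ and, for all real $u$ and integers $m\geq1$,
\begin{equation}\label{eq:clt}
\Big|\E[e^{iuS}]-e^{-u^2\V[S]/2}\Big|\lesssim(1+|u|^3)\Big(m^{-\kappa/2}+m^6\max_tc_t^{p-2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Each $Z_t^{(m)}$ has mean zero and $L_r$-norm at most $Ac_t$. Write $S^{(m)}:=\sum_tZ_t^{(m)}$.

\medskip\noindent\textbf{Step 1: finite windows.}
The increment $\Delta_t:=Z_t^{(2m)}-Z_t^{(m)}$ is $\F_{t-2m}^{t+2m}$-measurable, with $\|\Delta_t\|_r\lesssim c_t$ and $\|\Delta_t\|_2\lesssim c_tm^{-(1+\kappa)/2}$. Use the Cauchy--Schwarz inequality and \eqref{eq:lag} for pairs with $|t-s|\leq6m$, and Lemma~\ref{lem:far}, with $2m$ in place of $m$, for the others:
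\[
\|S^{(2m)}-S^{(m)}\|_2^2=\sum_{s,t}\cov[\Delta_s,\Delta_t]\lesssim(12m+1)m^{-1-\kappa}+m^{-\kappa}\lesssim m^{-\kappa}.
\]
The same split applied to $Z_t^{(1)}$ gives $\|S^{(1)}\|_2\lesssim1$. The sums are finite, so $S^{(m)}\to S$ in $L_2$. Adding the increments at $m,2m,4m,\ldots$ gives a geometric series, whence
\begin{equation}\label{eq:window}
\|S-S^{(m)}\|_2\lesssim m^{-\kappa/2},\qquad\|S\|_2\lesssim1,\qquad\big|\V[S]-\V[S^{(m)}]\big|\lesssim m^{-\kappa/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: adjacent blocks.}
Fix $m$ and write $U_t:=Z_t^{(m)}$. There are $m^3$ partitions of $\mathbb Z$ into consecutive blocks of length $m^3$. Call a pair $s<t$ \emph{split} if $s$ and $t$ lie in different blocks. A pair at lag $h$ is split by at most $h$ of the partitions. Averaging over the partitions and using \eqref{eq:lag} shows that one of them satisfies
\[
\sum_{\text{split},\ t-s\leq3m}c_sc_t\leq\sum_{h=1}^{3m}\frac h{m^3}\leq\frac9m .
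\]
Fix this partition. The Cauchy--Schwarz inequality for these nearby pairs and Lemma~\ref{lem:far} for the rest show that any $\xi_t,\zeta_t$ as in that lemma satisfy
\begin{equation}\label{eq:split}
\sum_{\text{split}}|\cov[\xi_s,\zeta_t]|\lesssim L^2m^{-\kappa}.
\end{equation}

Let $I_j$ be the blocks in increasing order. Put $B_j:=\sum_{t\in I_j}U_t$ and $P_j:=\sum_{k<j}B_k$, and define
\[
\xi_s:=(e^{iuU_s}-1)\prod_{s'<s}e^{iuU_{s'}},\qquad
\zeta_t:=(e^{iuU_t}-1)\prod_{t'\in I_j,\ t'>t}e^{iuU_{t'}}\quad(t\in I_j).
\]
The variable $\xi_s$ involves only $U_s$ and earlier terms, and $\zeta_t$ only $U_t$ and later terms. Also $|\xi_t|,|\zeta_t|\leq|uU_t|$. Hence \eqref{eq:split} applies with $L=A|u|$. Both families telescope:
\begin{equation}\label{eq:tele}
e^{iuP_j}=1+\sum_{s<\min I_j}\xi_s,\qquad e^{iuB_j}=1+\sum_{t\in I_j}\zeta_t .
\end{equation}
Now $\E[e^{iuP_{j+1}}]=\E[e^{iuP_j}]\,\E[e^{iuB_j}]+\cov[e^{iuP_j},e^{iuB_j}]$. Iterating over the finitely many non-zero blocks and inserting \eqref{eq:tele} gives
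\begin{equation}\label{eq:factor}
\Big|\E[e^{iuS^{(m)}}]-\prod_j\E[e^{iuB_j}]\Big|
\leq\sum_j\big|\cov[e^{iuP_j},e^{iuB_j}]\big|
\leq\sum_{\text{split}}|\cov[\xi_s,\zeta_t]|\lesssim u^2m^{-\kappa}.
\end{equation}
Let $v:=\sum_j\V[B_j]$. Applying \eqref{eq:split} to the $U_t$ themselves gives
\begin{equation}\label{eq:var}
\big|\V[S^{(m)}]-v\big|\leq2\sum_{\text{split}}|\cov[U_s,U_t]|\lesssim m^{-\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 3: Taylor's formula.}
For real $x$ and $y\geq0$, one has $|e^{ix}-1-ix+x^2/2|\leq x^2\wedge|x|^3\leq|x|^p$ and $|e^{-y}-1+y|\leq y\wedge y^2\leq y^{p/2}$. Thus $\E[e^{iuB_j}]$ and $e^{-u^2\V[B_j]/2}$ are each within $|u|^p\E|B_j|^p$ of $1-u^2\V[B_j]/2$. Both have modulus at most one, and H\"older's inequality gives $|B_j|^p\leq m^{3(p-1)}\sum_{t\in I_j}|U_t|^p$. Therefore
\begin{equation}\label{eq:taylor}
\Big|\prod_j\E[e^{iuB_j}]-e^{-u^2v/2}\Big|\leq2|u|^p\sum_j\E|B_j|^p
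\lesssim|u|^pm^6\sum_tc_t^p\leq|u|^pm^6\max_tc_t^{p-2}.
\end{equation}

Finally, \eqref{eq:window} and \eqref{eq:var} give
\[
\big|\E[e^{iuS}]-\E[e^{iuS^{(m)}}]\big|\lesssim|u|m^{-\kappa/2},\qquad
\big|e^{-u^2v/2}-e^{-u^2\V[S]/2}\big|\lesssim u^2m^{-\kappa/2}.
\]
Adding these bounds to \eqref{eq:factor} and \eqref{eq:taylor} proves \eqref{eq:clt}.
\end{proof}

\section{Useful Propositions}\label{app:props}

In both examples, the control outcome is zero and both potential outcomes of the treated unit equal $X_t$. All treatment effects therefore vanish. The variables $\mathcal E_t$ are independent $\N(0,1)$, and $T=\lfloor n/2\rfloor$. On $\W_K^2$,
\begin{equation}\label{eq:sumsq}
\frac1T+\frac1\T\leq\sum_t\omega_n(t)^2\leq\frac KT+\frac K\T .
\end{equation}

\subsection{Signed biases}

\begin{proposition}\label{prop:bias}
For every $K>1$, there are independent data satisfying Assumptions~1 to~7 of KT, and weights in $\W_K^2$, for which the T-DiD is inconsistent and \eqref{eq:main} fails.
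\end{proposition}

\begin{proof}
Let $X_t:=g_t+\mathcal E_t$, with $g_t:=(-1)^t$ for $t\geq1$ and $g_t:=0$ otherwise. The average in Assumption~\ref{ass:pt} is at most $1/T$ in absolute value. Assumptions~2, 3, 4, and~6 are immediate with $V_{nt}:=\mathcal E_t$. Assumptions~5 and~7 follow from \eqref{eq:sumsq} and Remark~\ref{rem:seven}.

Put $\theta:=(K-1)/(K+1)$. Take $\psi$ uniform and $w_T(t)$ proportional to $1+\theta(-1)^t$, so that $Tw_T(t)\leq(1+\theta)/(1-\theta)=K$. For even $T$, the estimator has distribution $\N(\theta,s_{\omega,n}^2)$ with $s_{\omega,n}\to0$, whereas $ATT_{\omega,T}=0$.
\end{proof}

\noindent The example also contradicts Theorem~1 of KT. Its proof bounds a sum $|\sum_tw_ta_t|$ by $(\max_tw_t)|\sum_ta_t|$, which can fail when the $a_t$ change sign.

\subsection{The mixing exponent}

Counterexamples near the critical mixing rate go back to Davydov (1973). The one below is built to meet the remaining conditions of KT, including stationarity of the underlying process.

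\begin{proposition}\label{prop:mixing}
Let $r>2$ and $a:=r/(r-2)$. There are data with $R_{\tau,t}=0$ and $\nu_m=0$, on a strictly stationary process with $\alpha_m=\mathcal O(m^{-a})$, that satisfy Assumptions~1 to~7 of KT and for which \eqref{eq:main} fails under uniform weights. Hence no size $-b$ with $b<a$ can be used in Assumption~\ref{ass:dep}(b). In particular, $b=r/(r-1)$ cannot.
\end{proposition}

\begin{proof}
Let $\eta_{j,k}$, for $j\in\mathbb Z$ and $k\geq0$, be symmetric $\{-1,0,1\}$-valued marks, independent of each other and of the $\mathcal E_t$, with $P(\eta_{j,k}\neq0)=2^{-k(a+1)}$. Define
\[
V_t:=\big(\mathcal E_t,\ (\eta_{t-j,k})_{k\geq0,\ 0\leq j<2^{k+1}}\big),\qquad
H_k:=2^{k/(r-2)}\sum_{j=1}^{2^k}\eta_{j,k}.
\]
The process $V_t$ is strictly stationary. Almost surely it has finitely many non-zero marks at each $t$, so these can be coded as one integer. Let $X_t:=\mathcal E_t+H_k$ for $2^k\leq t<2^{k+1}$, and $X_t:=\mathcal E_t$ for $t\leq0$. Then $X_t$ has mean zero and is a function of $V_t$. Hence $R_{\tau,t}=0$ and $\nu_m=0$.

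First, consider mixing. The past $(V_t)_{t\leq0}$ and the future $(V_t)_{t\geq m}$ share only the marks $\eta_{j,k}$ with $m-2^{k+1}<j\leq0$. Setting these to zero in the future makes it independent of the past. This alters the future with probability at most
\[
\pi_m:=\sum_{k:\,2^{k+1}>m}2^{k+1}2^{-k(a+1)}\lesssim m^{-a}.
\]
Thus $\alpha_m\leq2\pi_m$, which is of size $-b$ for every $b<a$.

Second, consider moments. The sum defining $H_k$ has exactly $l\geq1$ non-zero terms with probability at most $2^{-kal}/l!\leq2^{-ka}/l!$. So $\E|H_k|^r\leq\sum_{l\geq1}l^r/l!$, and Assumption~\ref{ass:mom} holds. The $H_k$ are independent with $\V[H_k]=2^{2k/(r-2)-ka}=2^{-k}$. On $\W_K^2$, their contribution to $s_{\omega,n}^2$ is at most
\[
\sum_{k:\,2^k\leq T}(K2^k/T)^22^{-k}\leq2K^2/T .
\]
With \eqref{eq:sumsq}, this gives $s_{\omega,n}\asymp n^{-1/2}$. Assumption~5 follows, and so does Assumption~7 by Remark~\ref{rem:seven}.

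Third, take uniform weights and $\T=T=2^J-1$. The estimator is the sum of an $\N(0,2/T)$ variable and the independent variable $T^{-1}\sum_{k<J}2^kH_k$. The latter has variance $T^{-2}\sum_{k<J}2^k=1/T$, so $s_{\omega,n}^2=3/T$. Since $\sum_kP(H_k\neq0)\leq\sum_k2^{-ka}<\infty$, almost surely only finitely many $H_k$ are non-zero. The second variable is therefore $\mathcal O(1/T)$ almost surely. As $J\to\infty$, the statistic in \eqref{eq:main} converges in distribution to $\N(0,2/3)$.
\end{proof}

\section{Discussions}\label{app:disc}

The closest earlier result is the $\alpha$-mixing case of de Jong (1997, Theorem~2). Its block conditions on the scaling constants imply $\sum_tc_t^2=\mathcal O(1)$ and $\max_tc_t\to0$, so Lemma~\ref{lem:clt} recovers that case after rescaling the $c_t$. The standard proof converts NED into a mixingale property and applies the maximal inequality of McLeish (1975). It then discards small blocks, approximates the large block sums by martingale differences, proves a law of large numbers for their squares by truncation, and invokes a martingale central limit theorem. None of these steps occurs above. Step~1 replaces the mixingale theory, and identity \eqref{eq:tele} removes the need for small blocks and for any analysis of squared sums. As the block length stays fixed while $n$ grows, the crudest moment bound suffices in Step~3.

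Other routes require faster decay of $\nu_m$. Jenish and Prucha (2012) also pass to finite windows, and then appeal to a separate central limit theorem for mixing fields. In one dimension they need $\sum_m\nu_m<\infty$. Lu, Wang and Zhang (2026) obtain Berry--Esseen bounds by Stein's method, assuming independent innovations, at least three moments, and summable NED coefficients. Neither result covers size $-1/2$.

Steps~2 and~3 follow the outline of Newman (1980), who derives the analogue of \eqref{eq:factor} from positive association. Arab and Oliveira (2017) derive it from an assumed bound on covariances of Lipschitz functions. Here it is derived from mixing, by expanding the past and the future in opposite directions. Telescoping a test function so that a covariance inequality applies to each increment is familiar from the dependent Lindeberg method -- see Rio (1995) and Neumann (2013). Dyadic summation and averaging over shifted partitions are standard devices, and Step~3 is the classical proof of Lyapunov's theorem.

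\end{document}
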